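# Counterfactual Identifiability and Optimal Counterfactual Error of Random Structural Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a generation mechanism has multi-dimensional exogenous noise, its worst-case counterfactual error does not vanish as observational data accumulate. We determine the error for typical mechanisms. We consider a bijective mechanism with continuous parents, equal to an arbitrary smooth map plus a Matérn Gaussian process of smoothness $s$ and arbitrarily small amplitude. For $s>1$, its counterfactuals are almost surely identifiable, without monotonicity, a variable ordering or auxiliary variables. Our main result gives the statistical price. For $s>2$ and noise dimension at least two, the optimal counterfactual error from $n$ observations decays with the exact exponent
$$\gamma=\frac{sD}{(2s+D-2)^2},$$
where $D$ is the total dimension of noise and parents. Our estimator needs to know only $s$ and tolerates smooth unobserved confounding. The matching lower bound holds even when the noise distribution is known and there is no confounding.

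**Keywords:** Counterfactual Inference, Identifiability, Gaussian Processes, Sample Complexity

## 1 Introduction

A counterfactual query asks what an observed unit would have produced under different circumstances. For example, we may ask what a patient's blood panel would have been at another dose. Deep Structural Causal Models (SCMs) answer such queries with a conditional generative model fitted to observational data (Pawlowski et al., 2020).

Nasr-Esfahany and Kıcıman (2023) asked how far these answers can be trusted. They showed that monotone scalar mechanisms are identifiable, whereas multi-dimensional noise can be rotated in a parent-dependent way that changes the counterfactuals but not the data. They therefore called for parametric assumptions, and proposed to measure the remaining error by training a second, adversarial model. The ground truth in their multi-dimensional experiment starts from a randomly initialized network, but the adversary is under no obligation to look like a random draw. This suggests a different question. *If the mechanism is drawn at random from a nonparametric prior, how small can the counterfactual error be?*

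We answer this question for Matérn priors. In Section 5, we show that almost every bijective draw lies in one fixed counterfactually identifiable class. In Section 6, for every $\delta>0$, we construct an estimator whose error is $O(n^{-\gamma+\delta})$, uniformly over compact sets of queries. In Section 7, we prove that no estimator has root mean squared error of smaller order than $n^{-\gamma}$.

The squared denominator in $\gamma$ arises because two nonparametric problems must be solved in succession. For two-dimensional noise, one parent and the Matérn-5/2 kernel, $\gamma=5/24$. As $s\to\infty$, the exponent tends to zero. Thus great smoothness makes the observed distribution easier to learn and the counterfactuals harder.

## 2 Background

**Notation:** $\nabla F$ is the Jacobian of $F$, $\widehat\varphi(\xi)=\int\varphi(x)e^{-i\xi\cdot x}dx$, and $\varphi_R(z)=R^D\varphi(Rz)$. We write $C^\sigma$ and $H^\sigma$ for Hölder and Sobolev spaces, and $\lesssim$ for an inequality up to a constant.

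### 2.1 Bijective Mechanisms and Counterfactuals

We study a single node $Y=f(U,T)\in\mathbb R^d$. The noise $U$ and the parents $T$ take values in open convex sets $\mathcal U\subseteq\mathbb R^d$ and $\mathcal T\subseteq\mathbb R^k$, with $k\ge1$. Their joint density $p$ is positive and $C^\infty$ on $\mathcal X=\mathcal U\times\mathcal T$. It need not factorize, so confounding is allowed. Put
$$D=d+k,\qquad x=(u,t),\qquad z=(y,t),\qquad F(u,t)=(f(u,t),t).$$
We observe i.i.d. copies of $Z=(Y,T)=F(U,T)$.

The mechanism is *bijective* if $F$ is a $C^1$ diffeomorphism onto its image. The counterfactual query with evidence $z=F(u,t)$ and intervention $t'$ then has the answer $f(u,t')$.

### 2.2 Random Generation Mechanisms

Fix $s>1$ and $\lambda>0$. Write $r=s-1$, $a=s+D/2$ and $\langle\xi\rangle=(\lambda^2+|\xi|^2)^{1/2}$. Let $W_1,\dots,W_d$ be independent centered Gaussian fields on $\mathbb R^D$ with the Matérn covariance $\int e^{i\xi\cdot(x-x')}\langle\xi\rangle^{-2a}d\xi$. Their paths are locally $C^\sigma$ for every $\sigma<s$. Our model is
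$$f=m+\chi W,\tag{1}$$
where $m:\mathcal X\to\mathbb R^d$ and the amplitude $\chi:\mathcal X\to\mathbb R$ are arbitrary deterministic $C^\infty$ functions. The field is drawn once, and then the data are sampled. Let $\mathcal B$ be the event that $f$ is bijective.

Our estimates depend on an integer $K\to\infty$. We write $A\prec b$, or $A=O_\prec(b)$, if almost surely, for every $\delta>0$, $|A|\le K^\delta b$ for all large $K$. If $\|A\|_{L^q}\le C_qb$ for every $q$, then $A\prec b$ by Markov's inequality and Borel–Cantelli. By a union bound on a grid, this conclusion is uniform over finitely many real parameters whose ranges and Lipschitz constants are polynomial in $K$.

We use a finite-range decomposition, constructed by the method of Bauerschmidt (2013).

**Lemma 1.** *There is a rapidly decreasing $\theta:[0,\infty)\to[0,1]$ with the following property. Let $0<\varepsilon<1$ and $M=K^{1-\varepsilon}$. On an enlarged probability space, $W=\bar W+w$, where $\bar W$ and $w$ are independent centered Gaussian fields with i.i.d. components. Their spectral densities are $\langle\xi\rangle^{-2a}\theta(\langle\xi\rangle/M)$ and $\langle\xi\rangle^{-2a}(1-\theta(\langle\xi\rangle/M))$. The covariance of $w$ vanishes at distances above $1/M$. On bounded sets,*
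$$\|w\|_{C^\sigma}\prec M^{\sigma-s}\quad(0\le\sigma<s),\qquad \|\nabla^j\bar W\|_\infty\prec M^{j-1}\quad(j\ge1).\tag{2}$$

**Proof.** Take an even Schwartz function $\Upsilon\ge0$ with Fourier support in $[-1,1]$ and $\int_0^\infty\tau^{2a-1}\Upsilon(\tau)d\tau=1$. Set $\theta(v)=\int_v^\infty\tau^{2a-1}\Upsilon(\tau)d\tau$. The second spectral density equals
$$\int_0^{1/M}\tau^{2a-1}\Upsilon(\tau\langle\xi\rangle)\,d\tau\lesssim(M+|\xi|)^{-2a}.$$
It is a superposition of functions $\cos(\tau'\langle\xi\rangle)$ with $|\tau'|\le1/M$. By finite propagation speed for the Klein–Gordon equation, their inverse Fourier transforms are supported in the ball of radius $1/M$.

The field $M^sw(\cdot/M)$ has spectral density $\lesssim(1+|\xi|)^{-2a}$. By Kolmogorov's criterion, its $C^\sigma$ norm on a unit cube has bounded moments. The entries of $\nabla^j\bar W$ have variance $\lesssim M^{2j-2}$ for every $j\ge1$, so Sobolev embedding bounds the moments of their suprema on cubes of side $1/M$. A union bound over cubes gives (2). ∎

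## 3 Related Work

Scalar monotone mechanisms are counterfactually identifiable (Lu et al., 2020; Nasr-Esfahany and Kıcıman, 2023). In higher dimension, identifiability is known for triangular monotone mechanisms (Javaloy et al., 2023; Chen and Du, 2025), for optimal transport maps from a fixed reference (Ribeiro et al., 2025), and with sufficiently informative covariates (Nasr-Esfahany et al., 2023). Braun et al. (2026) show that without such covariates or restrictions, every outcome is a possible counterfactual. Melnychuk et al. (2023) derive bounds under a curvature assumption. Weilbach et al. (2023) average counterfactuals over a Bayesian prior on parametrizations. We know of no earlier optimal rate for counterfactuals of unstructured multi-dimensional mechanisms.

Genericity of mechanisms is an established principle in causal discovery (Besserve et al., 2018). Kivva et al. (2022) exploit piecewise affine structure to identify generative models. The idea of reading a deformation from the local spectrum of a random field comes from Guyon and Perrin (2000), Clerc and Mallat (2003), and Anderes and Chatterjee (2009). The last of these is technically closest to our work. It proves consistent recovery of a deterministic planar deformation from dense observations of a deformed isotropic field. In our problem the field is itself part of the deformation, and we see it only through samples from a density. The sample splitting in Section 5 is a standard device for quadratic functionals (Bickel and Ritov, 1988).

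## 4 Motivation

Let $U\sim\mathcal N(0,I_2)$ and $T\sim\mathrm{Unif}(0,1)$ be independent, and let $m_\alpha(u,t)$ be $u$ rotated by the angle $\alpha t$. All values of $\alpha$ give the same data and different counterfactuals. More generally, if a smooth diffeomorphism $\Phi$ preserves both $p$ and $t$, then $F$ and $F\circ\Phi$ have the same smoothness and the same observed distribution.

Now perturb $m_\alpha$ as in (1), with $\chi(x)=\chi_0e^{-|x|^2}$. The result is bijective with probability tending to one as $\chi_0\to0$. The density of $Z$ is $(p/|\det\nabla F|)\circ F^{-1}$, so it inherits fine ripples from $\nabla W$. In observed coordinates these ripples are stretched and sheared, and the shear is the unit-level effect $\partial_tf$. The impostor $F\circ\Phi$ produces the same ripples, but they do not match its own Jacobian.

This picture also predicts the rate. The density has smoothness $r$, so $n$ samples resolve ripples up to frequency $K\approx n^{1/(2r+D)}$. This gives about $K^D$ noisy measurements of the Jacobian. Recovering an $s$-smooth map from them should leave an error of $(K^D)^{-s/(2r+D)}=n^{-\gamma}$. The next three sections prove that this prediction is correct.

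## 5 Counterfactual Identifiability

We use the definition of Nasr-Esfahany and Kıcıman (2023), specialized to bijective mechanisms.

**Definition 2.** A class of bijective SCMs with parent space $\mathcal T$ is *counterfactually identifiable* if any two members with the same law of $Z$ agree on every query whose evidence is possible under both.

### 5.1 The Local Power of the Observed Density

Fix a nonzero real radial Schwartz function $\psi$ with Fourier support in $\{1\le|\xi|\le2\}$, and let $\Psi=\nabla\psi$. For an integer $J\ge1$, define
$$c_h(z)=\int p(x)\,h^{-D}\,\Psi\Big(\frac{F(x)-z}{h}\Big)dx,\qquad P=\sum_{j=1}^Jb_j\,h_j^{-2r}\,c_{h_j}c_{h_j}^\top,$$
where $h_j=j/K$ and $b_j=(-1)^{j-1}\binom Jj$. These extrapolation weights satisfy
$$\textstyle\sum_jb_j=1,\qquad\sum_jb_j\,j^l=0\quad(1\le l<J).\tag{3}$$

The vector $c_h(z)$ is an expectation under the law of $Z$. Let $c_h'$ and $c_h''$ be its empirical versions from the two halves of the sample. Define $P^{\rm emp}$ by replacing $c_hc_h^\top$ with the symmetric part of $c_h'c_h''^\top$.

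For a positive definite matrix $G$, let
$$\mathcal E(G)=\int|\widehat\psi(\xi)|^2\,|\xi_y|^2\,(\xi^\top G\xi)^{-a}\,\xi\xi^\top d\xi,$$
where $\xi_y$ consists of the first $d$ coordinates of $\xi$. For symmetric $G'\ne0$,
$$\operatorname{tr}\big(G'\,\nabla\mathcal E(G)[G']\big)=-a\int|\widehat\psi|^2|\xi_y|^2(\xi^\top G\xi)^{-a-1}(\xi^\top G'\xi)^2d\xi<0.$$
Its domain is convex, so $\mathcal E$ is a diffeomorphism onto an open cone of symmetric matrices. On that cone, define the smooth map $\mathcal N(E)=G_{DD}\,G^{-1}$, where $G=\mathcal E^{-1}(E)$.

Finally, at $z=F(x)$ and with $A=\nabla F(x)$, set
$$g_F(z)=(AA^\top)^{-1},\qquad E_F(z)=\frac{p(x)^2\chi(x)^2}{|\det A|}\,\mathcal E(AA^\top).$$
Thus $g_F=\nabla H^\top\nabla H$ for $H=F^{-1}$. Since $\mathcal E$ is homogeneous and $(AA^\top)_{DD}=1$, the map $\mathcal N$ sends every positive multiple of $\mathcal E(g_F^{-1})$ to $g_F$. In particular, $\mathcal N(E_F)=g_F$ wherever $\chi\neq0$.

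Let $\bar F=(m+\chi\bar W,t)$ be the smoothed mechanism given by Lemma 1.

**Proposition 3.** *Let $0<\varepsilon<r/s$ and $C_0=4s+D$. Let $\Omega$ be bounded, open and convex, with closure in $\mathcal X\cap\{\chi\ne0\}$. Let $\mathcal K$ be compact and $\varphi\in C_c^\infty(\mathbb R^D)$. On the event $\mathcal B\cap\{\mathcal K\subset F(\Omega)\}$, uniformly in $1\le R\le M$,*
$$\big\|\varphi_R*[1_{\mathcal K}(P-E_{\bar F})]\big\|_\infty\prec K^{-\varepsilon J}+K^{C_0\varepsilon}\big((R/K)^{D/2}+K^{-2r}\big).\tag{4}$$
*The same holds for $P^{\rm emp}$ as $n\to\infty$, with $K=\lceil n^{1/(2r+D)}\rceil$.*

**Proof.** By (2), $\bar F\to F$ in $C^1(\bar\Omega)$. Hence, for some integer $B$ and all large $K$, the map $\bar F$ is $B$-bi-Lipschitz on $\Omega$ and $\bar F(\Omega)$ contains the $1/B$-neighborhood of $\mathcal K$. For fixed $B$ this is a condition on $\bar W$ alone, and we assume it whenever we condition on $\bar W$.

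Take $z\in\mathcal K$ and $h\in\{h_1,\dots,h_J\}$. Put
$$x_z=\bar F^{-1}(z),\qquad\tau=Mh\asymp K^{-\varepsilon},\qquad\nu=KM^{-s}=K^{-r+s\varepsilon}\to0.$$

*Linearization.* Let $\beta$ be a smooth cutoff supported in the unit ball and equal to one on the ball of radius $1/2$. If $|x-x_z|\ge1/(2M)$, then $|F(x)-z|\gtrsim1/M$. For $x\in\Omega$ this follows from $F-\bar F\prec M^{-s}$, and for $x\notin\Omega$ from injectivity.

Since $\Psi$ is Schwartz, inserting $\beta(M(x-x_z))$ into the integral changes $c_h(z)$ by less than any power of $1/K$. Substitute $x=x_z+h\zeta$ and expand in $\chi w/h\prec\nu$, padding $w$ with $k$ zeros. As $|\bar F(x)-z|/h\ge|\zeta|/B$, all terms are integrable uniformly in $K$. We obtain
$$c_h(z)=I_0+I_1+I_2+O_\prec(\nu^3),\tag{5}$$
$$I_j=\frac1{j!}\int p(x)\beta(\tau\zeta)\,\nabla^j\Psi\Big(\frac{\bar F(x)-z}{h}\Big)\big[(\chi(x)w(x)/h)^{\otimes j}\big]d\zeta\prec\nu^j.$$

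*The conditional mean.* Let $q$ be $p$ or $p\chi$. Let $\Psi'$ be a component of $\Psi$ or a first derivative of one. Consider
$$\alpha(\zeta)=q(x)\beta(\tau\zeta)\,\Psi'\Big(\frac{\bar F(x)-z}{h}\Big)=\tilde q(\tau\zeta)\,\Psi'\Big(\int_0^1\nabla\tilde F(\sigma\tau\zeta)\,\zeta\,d\sigma\Big),$$
where $\tilde q(v)=q(x_z+v/M)\beta(v)$ and $\tilde F(v)=M(\bar F(x_z+v/M)-z)$.

By (2), every derivative of $\tilde q$ and $\tilde F$ is $\prec1$ on the unit ball. Wherever $\tilde q(\tau\zeta)\ne0$, the argument of $\Psi'$ has modulus at least $|\zeta|/B$. Hence every $\tau$-derivative of $\alpha$ is $\prec(1+|\zeta|)^{-D-1}$, uniformly for $\tau\in[0,1]$. For each $N$, Taylor's formula gives
$$\alpha=\sum_{l<N}\tau^l\alpha_l+O_\prec(\tau^N)\quad\text{in }L^1,\qquad\|\alpha_l\|_1\prec1.\tag{6}$$
Each $\alpha_l$ is independent of $h$. It is a sum of polynomials times derivatives of $\Psi'$ evaluated at $A\zeta$, where $A=\nabla\bar F(x_z)$. Its Fourier transform is therefore supported in the annulus $1/B\le|\xi|\le2B$. In particular $\int\alpha_l=0$, so $I_0\prec\tau^N$ for every $N$.

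Let $\alpha^{ij}$ correspond to $q=p\chi$ and $\Psi'=\partial_i\partial_j\psi$. Rescaling the spectral density of $w$ gives
$$h^{-2r}\,\mathbb E[I_1I_1^\top\mid\bar W]_{jj'}=\sum_{i\le d}\int\widehat{\alpha^{ij}}\;\overline{\widehat{\alpha^{ij'}}}\;S_h\,d\xi,$$
$$S_h(\xi)=(\lambda^2h^2+|\xi|^2)^{-a}\Big(1-\theta\big(\sqrt{\lambda^2h^2+|\xi|^2}/\tau\big)\Big).$$
We have $\int S_h\lesssim\tau^{-2s}$. On the annulus, $S_h=(\lambda^2\tau^2/M^2+|\xi|^2)^{-a}+O(\tau^N)$. By (6),
$$h^{-2r}\,\mathbb E[I_1I_1^\top\mid\bar W]=\sum_{l<N}\tau^lE_l+O_\prec(\tau^{N-2s}),$$
where the matrices $E_l\prec1$ do not depend on $h$.

The Fourier transform of $\alpha_0^{ij}$ at $A^\top\xi$ is $-(p\chi)(x_z)|\det A|^{-1}\xi_i\xi_j\widehat\psi(\xi)$. A change of variables therefore gives $E_0=E_{\bar F}(z)$.

Define $P^\circ$ like $P$, with $I_1I_1^\top+I_1I_2^\top+I_2I_1^\top$ in place of $c_hc_h^\top$. The cubic terms have conditional mean zero. Taking $N$ large and using (3) and (5), we get
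$$P-P^\circ\prec K^{2r}\nu^4=K^{-2r+4s\varepsilon},\qquad\mathbb E[P^\circ\mid\bar W]-E_{\bar F}\prec K^{-\varepsilon J}.$$

*Fluctuations.* Condition on $\bar W$. By Minkowski's inequality, every $L^q$ norm of $P^\circ(z)$ is $\lesssim K^{2r}\nu^2=K^{2s\varepsilon}$. Also, $P^\circ(z)$ depends only on the values of $w$ within distance $1/M$ of $x_z$.

Partition space into cubes of side $4B/M$, colored with $2^D$ colors so that cubes of one color do not touch. By Lemma 1, cubes of one color contribute independently to $\varphi_R*[1_{\mathcal K}(P^\circ-\mathbb E[P^\circ\mid\bar W])]$ at a given point. There are $O((M/R)^D)$ contributions. Each is centered, with $L^q$ norm $\lesssim(R/M)^DK^{2s\varepsilon}$. The Marcinkiewicz–Zygmund inequality bounds the $L^q$ norm of their sum by $C_q(R/M)^{D/2}K^{2s\varepsilon}$. This proves (4).

*Sampling.* Condition on $W$. The density of $Z$ is bounded near $\mathcal K$, so $\mathbb E\,h^{-D}|\Psi((Z-z)/h)|\lesssim1$ on $\mathcal K$. Bernstein's inequality shows that $c_h'-c_h$ and $c_h''-c_h$ are $\prec(K^D/n)^{1/2}\asymp K^{-r}$. Hence $c_h,c_h''\prec\nu$. Write
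$$c_h'c_h''^\top-c_hc_h^\top=(c_h'-c_h)c_h''^\top+c_h(c_h''-c_h)^\top.\tag{7}$$

Suppose that $|v|\le R^D$ and that $v$ is supported in the part of $\mathcal K$ inside a ball of radius $O(1/R)$. Then $\int v\,(c_h'-c_h)$ is a centered empirical mean. Its summands are $O(R^D)$ and have first absolute moment $O(1)$, so their variance is $O(R^D)$. By Bernstein's inequality, it is $\prec(R^D/n)^{1/2}$.

Apply this to the first term of (7), conditionally on the second half of the sample, and in the same way to the second term. The sampling contribution to (4) is
$$\prec K^{2r}\nu\,(R^D/n)^{1/2}\asymp K^{s\varepsilon}(R/K)^{D/2}.\qquad∎$$

### 5.2 Almost Every Mechanism Is Identifiable

Let $\mathcal S$ be the class of bijective SCMs with the following property. For some $r>0$, the matrices $K^{2r}c_{1/K}c_{1/K}^\top$ converge, as distributions on $F(\mathcal X)$, to a positive continuous function times $\mathcal E(g_F^{-1})$. This class does not depend on the parameters of the prior.

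**Theorem 4.** *The class $\mathcal S$ is counterfactually identifiable. For every $s>1$, $\lambda$, $p$, $m$ and nowhere vanishing $\chi$, the random SCM (1) belongs to $\mathcal S$ almost surely on $\mathcal B$.*

**Proof.** For the second claim, use Proposition 3 with $J=R=1$ and small $\varepsilon$, together with the locally uniform convergence $E_{\bar F}\to E_F$. Countably many choices of $\Omega$, $\mathcal K$ and $\varphi$ suffice, because the matrices $c_hc_h^\top$ are positive semidefinite.

For the first claim, let $F$ and $F'$ be members of $\mathcal S$ with the same observed law, and suppose $F(u,t)=F'(u',t)$. The two models have the same functions $c_h$. On the open intersection of their images both limits are nonzero, so their exponents $r$ and their limits agree. Applying $\mathcal N$ gives $g_F=g_{F'}$ there.

Consequently $F'^{-1}\circ F$ has an orthogonal Jacobian wherever it is defined. The last $k$ rows of this Jacobian are $(0,I)$, so it is block diagonal. The first component of $F'^{-1}\circ F$ is thus locally independent of $t$. The set $\{t':f(u,t')=f'(u',t')\}$ is therefore open. It is also closed and nonempty, so it equals $\mathcal T$. ∎

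## 6 Estimating Counterfactuals

From now on, $s>2$. Set
$$K=\lceil n^{1/(2r+D)}\rceil,\qquad L=K^{D/(2r+D)},\qquad\text{so that}\quad(L/K)^{D/2}=L^{-r},\quad L^{-s}\asymp n^{-\gamma}.\tag{8}$$
Take $\varepsilon$ small enough that $L\le M$ and $K^{C_0\varepsilon}\le L^{(r-1)/2}$. Then take $J\ge2r/\varepsilon$.

Pointwise, our estimate of the metric $g_F$ will have an error of about $L^{-r}$. To reach $L^{-s}$, we measure its error in a weak norm and use the fact that the true metric is flat. On a ball of radius at most one, let
$$\|E\|_{-1}=\sup\Big\{\Big|\int E\varphi\Big|:\ \varphi\text{ Lipschitz, compactly supported in the ball},\ \|\nabla\varphi\|_1\le1\Big\}.$$
We have $\|\operatorname{div}v\|_{-1}\lesssim\|v\|_\infty$ and, by Sobolev's inequality, $\|E\|_{-1}\lesssim\|E\|_{L^D}$. Multiplication by Lipschitz functions is bounded in this norm. So are bi-Lipschitz changes of variables with Lipschitz Jacobians.

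Fix a smooth radial $\omega$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. The field $\Theta(z)=z\,\omega(z)$ is the gradient of a radial $\vartheta\in C_c^\infty$, supported in the same ball. Differentiation gives
$$\partial_R\,\omega_R=R^{-2}\operatorname{div}(\Theta_R)=R^{-3}\Delta(\vartheta_R).\tag{9}$$

### 6.1 The First Step: Estimating the Metric

Let $E_n=\omega_L*P^{\rm emp}$, and let $g_n=\mathcal N(E_n)$ where this is defined.

**Lemma 5.** *Let $\Omega$ be as in Proposition 3. Almost surely on $\mathcal B$, for each compact $\mathcal K'\subset F(\Omega)$, the function $g_n$ is defined on $\mathcal K'$ for all large $n$. Uniformly over balls in $\mathcal K'$ of radius at most one,*
$$\|g_n-g_{\bar F}\|_{-1}\prec K^{C_0\varepsilon}L^{-s}.$$

**Proof.** Choose a finite union of rational cubes $\mathcal K\subset F(\Omega)$ containing $\mathcal K'$ in its interior. Let $V=1_{\mathcal K}(P^{\rm emp}-E_{\bar F})$. For large $n$, identity (9) gives, on $\mathcal K'$,
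$$E_n-E_{\bar F}=\omega*V+\operatorname{div}\int_1^L\Theta_R*V\,\frac{dR}{R^2}-\operatorname{div}\int_L^\infty\Theta_R*E_{\bar F}\,\frac{dR}{R^2}.$$
Since $D\ge2$ and $K^{-2r}\le L^{-s}$, Proposition 3 and (8) bound the weak norm of the first two terms by $O_\prec(K^{C_0\varepsilon}L^{-s})$.

By (2), $E_{\bar F}$ stays bounded in $C^{r'}$ near $\mathcal K$ for every $r'<r$. The vanishing moments of $\Theta$ give $|\Theta_R*E_{\bar F}|\lesssim R^{-r'}$, so the last term has weak norm $\prec L^{-s}$.

Proposition 3, applied to $\omega$ and its derivatives, also gives $\|\omega_L*V\|_{C^1}\prec K^{C_0\varepsilon}L^{1-r}$. As $r>1$, it follows that $E_n-E_{\bar F}\to0$ in $C^1$ on $\mathcal K'$. Hence $g_n$ is eventually defined, and
$$g_n-g_{\bar F}=\Big(\int_0^1\nabla\mathcal N\big(E_{\bar F}+\sigma(E_n-E_{\bar F})\big)d\sigma\Big)[E_n-E_{\bar F}].$$
The multiplier is bounded in Lipschitz norm, which proves the claim. ∎

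### 6.2 The Second Step: Fitting an Inference Mechanism

For $B\ge1$, let $\mathcal H_B(z)$ be the set of maps $H(y,t)=(H_u(y,t),t)$ on the ball of radius $1/B$ about $z$ that are $B$-bi-Lipschitz and have a $B$-Lipschitz Jacobian. The image of such a map contains the ball of radius $B^{-2}$ about $H(z)$. For $z=(y,t)$ and $|t_1-t|\le B^{-2}/2$, the *$H$-prediction* is $H^{-1}(H_u(z),t_1)$.

We need the geometric rigidity theorem of Friesecke et al. (2002), in its $L^q$ form (Conti and Schweizer, 2006). For $1<q<\infty$ and any $W^{1,q}$ map $\Phi$ from a ball in $\mathbb R^D$ to $\mathbb R^D$, there is $O\in SO(D)$ with
$$\|\nabla\Phi-O\|_{L^q}\le C_{q,D}\,\|\operatorname{dist}(\nabla\Phi,SO(D))\|_{L^q}.$$

**Lemma 6.** *Let $H,H'\in\mathcal H_B(z)$ satisfy $\|\nabla H^\top\nabla H-\nabla H'^\top\nabla H'\|_{-1}\le\eta\le1/2$. Then every $H'$-prediction $z_1$ satisfies*
$$|H_u(z_1)-H_u(z)|\le C(B)\,\eta\log(1/\eta).$$

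**Proof.** Constants depend only on $B$, $D$ and $\omega$, and we may assume that $\eta$ is small. On the ball of radius $B^{-2}$ about $H'(z)$, let $\Phi=H\circ H'^{-1}$ and $\Gamma=\nabla\Phi^\top\nabla\Phi-I$. Then $\Gamma$ is Lipschitz and $\|\Gamma\|_{-1}\lesssim\eta$. Testing against bumps of radius $\sqrt\eta$ gives $\|\Gamma\|_\infty\lesssim\sqrt\eta$.

The determinant of $\nabla\Phi$ has constant sign. Rigidity therefore gives an orthogonal $O$ with $\|\nabla\Phi-O\|_{L^{2D}}\lesssim\sqrt\eta$. The last rows of $\nabla\Phi$ are $(0,I)$, so a change of size $O(\sqrt\eta)$ brings $O$ to the form $\operatorname{diag}(O',I)$.

Put $v=O^\top\Phi-\mathrm{id}$, whose last $k$ components vanish. Its symmetrized gradient satisfies
$$\Sigma:=\nabla v+\nabla v^\top=\Gamma-\nabla v^\top\nabla v,\qquad\|\Sigma\|_{-1}\lesssim\eta+\|\nabla v\|_{L^{2D}}^2\lesssim\eta.$$
We have $\Delta v_i=\sum_j(\partial_j\Sigma_{ij}-\frac12\partial_i\Sigma_{jj})$. Thus, on the ball of half the radius and for $R\ge R_0=4B^2$, identity (9) gives
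$$|\partial_R(\omega_R*v)|\lesssim R^{-3}\,\eta\,\|\nabla^2(\vartheta_R)\|_1\lesssim\eta/R.$$
Integrate up to $R=1/\eta$ and use that $v$ is Lipschitz. This yields $|v-\omega_{R_0}*v|\lesssim\eta\log(1/\eta)$.

Finally, $\partial_tv_u$ is a block of $\Sigma$, so $|\partial_t(\omega_{R_0}*v)|\lesssim\eta$. With $u=H'_u(z)$, we conclude that
$$|H_u(z_1)-H_u(z)|=|v(u,t_1)-v(u,t)|\lesssim\eta\log(1/\eta).\qquad∎$$

We can now define the estimator. Choose $B_n\to\infty$ so slowly that $B_n+C(B_n)\le\log n$ for large $n$. Given a query $(z,t')$, divide the segment from $t$ to $t'$ into the fewest equal steps of length at most $B_n^{-2}/2$. At each step, starting from the current point $z_i$:

1. Choose $H'\in\mathcal H_{B_n}(z_i)$ that minimizes $\|\nabla H'^\top\nabla H'-g_n\|_{-1}$ to within $1/n$. Choosing from a countable $C^1$-dense subset makes this measurable.
2. Move to the $H'$-prediction at the next parent value.

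Let $y_n(z,t')$ be the $y$-component of the final point. Output zero if $g_n$ is undefined somewhere it is needed.

**Theorem 7.** *Let $s>2$ and $\delta>0$. There is an estimator, depending only on $d,k,s,\delta$, with the following property. For all $p,m,\chi,\lambda$ and every compact box $Q=U_0\times T_0\subset\mathcal X$ on which $\chi\ne0$, almost surely on $\mathcal B$,*
$$\sup_{(u,t)\in Q,\ t'\in T_0}\big|y_n(F(u,t),t')-f(u,t')\big|=O(n^{-\gamma+\delta}).$$

**Proof.** Choose $\Omega\supset Q$ as in Proposition 3 and a compact neighborhood $\mathcal K'\subset F(\Omega)$ of $F(Q)$. Let $\bar H=\bar F^{-1}$. By (2), $\bar H$ stays bounded in $C^2$ on $\mathcal K'$. Thus, for large $n$, $\bar H\in\mathcal H_{B_n}(z_i)$ whenever $z_i$ lies in a fixed small neighborhood of $F(Q)$.

By Lemma 5 and near-minimality, the metrics of $\bar H$ and $H'$ differ by $O_\prec(K^{C_0\varepsilon}L^{-s})$ in the weak norm. By Lemma 6, one step changes $\bar H_u$ by $O_\prec(K^{C_0\varepsilon}L^{-s})$. There are $O(\log^2n)$ steps. By induction the iterates remain in the neighborhood, and the total change of $\bar H_u$ is again $O_\prec(K^{C_0\varepsilon}L^{-s})$.

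Also $\bar H-F^{-1}\prec M^{-s}\le L^{-s}$. The final point is therefore $F(\tilde u,t')$ with $\tilde u-u\prec K^{C_0\varepsilon}L^{-s}$, uniformly over queries. Taking $C_0\varepsilon<\delta$ and using (8) completes the proof. ∎

Theorem 7 also applies to Bayesian training. Condition the prior on $\mathcal B$ and let $F'$ be a posterior draw. The pairs $(F',\text{data})$ and $(F,\text{data})$ have the same law, so both mechanisms are close to $y_n$. On queries with evidence in $F(Q)\cap F'(Q)$ and $t'\in T_0$, their disagreement is $O(n^{-\gamma+\delta})$ in probability.

## 7 Optimality: An Impossibility Result

**Theorem 8.** *Let $d\ge2$ and $s>2$. Suppose $\chi$ is compactly supported in $\mathcal X$ and nonzero on a compact box $Q=U_0\times T_0$ with nonempty interior, and that $\mathbb P(\mathcal B)>0$. There is $c>0$ such that, for all large $n$ and every estimator $y_n$, even one that knows $p,m,\chi,s,\lambda$,*
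$$\mathbb P\Big(\mathcal B\ \text{ and }\int_{Q\times T_0}\big|y_n(F(u,t),t')-f(u,t')\big|^2\,du\,dt\,dt'\ge c\,n^{-2\gamma}\Big)\ge c.$$

The density $p$ may be a product, so removing confounding does not improve the exponent. Since $p$ is bounded below on $Q$, the bound also holds for the mean squared error with evidence and intervention drawn independently from the data distribution.

Like Nasr-Esfahany and Kıcıman, we construct a second model that fits the data and disagrees on counterfactuals. The difficulty is that our second model must itself be distributed according to the prior.

### 7.1 A Typical Second Model

Fix a smooth $\phi_0$ supported in the unit ball, with $\phi_0(x)=u_2$ for $|x|\le1/2$. For a ball in $Q$ with center $x_0$ and radius $1/L$, and for $0<\kappa\le1$, put
$$\phi(x)=\kappa L^{-s-1}\phi_0(L(x-x_0)),\qquad v=p^{-1}\big(\partial_{u_2}\phi,\,-\partial_{u_1}\phi,\,0,\dots,0\big).$$
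Since $\operatorname{div}(pv)=0$, the flow $\Phi_\tau$ of $v$ preserves $p$. It also preserves $t$. So $F\circ\Phi_1$ has the same observed law as $F$. The next lemma turns it into a draw from the prior by a correction that $n$ samples can hardly detect.

**Lemma 9.** *There is a coupling of $F$ and $F'$, each distributed as in (1), such that*
$$\mathbb E\min\big(1,\sqrt n\,\|F'-F\circ\Phi_1\|_{H^1}\big)\le C\kappa,$$
*where $C$ does not depend on $n$, $x_0$ or $\kappa$.*

**Proof.** Define the affine map $\mathcal A_\tau$ by $m+\chi\mathcal A_\tau W=(m+\chi W)\circ\Phi_\tau$ on $Q$, and $\mathcal A_\tau W=W$ elsewhere. These maps form a group, with generator
$$W\mapsto(v\cdot\nabla+\mu)W+b,\qquad\mu=\frac{v\cdot\nabla\chi}{\chi},\qquad b=\frac{(v\cdot\nabla)m}{\chi}.$$
By scaling, the $H^\sigma$ norms of $v,\mu,b$ are $\lesssim\kappa L^{\sigma-a}$ for $\sigma\ge0$. So (8) gives
$$K^{D/2}\|(v,\mu)\|_{H^1}+\|(v,\mu,b)\|_{H^a}\lesssim\kappa.\tag{10}$$

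Work in $H^1$ of a fixed ball containing $\operatorname{supp}\chi$. Let $\mathcal W$ be the Wasserstein distance between laws of random fields for the metric $\min(1,\sqrt n\|\cdot\|_{H^1})$. It is bounded by total variation. We must show that $\mathcal W(W,\mathcal A_1W)\lesssim\kappa$.

The maps $\mathcal A_\tau$, $0\le\tau\le1$, are uniformly Lipschitz. By the triangle inequality, $\mathcal W(W,\mathcal A_1W)\lesssim j\,\mathcal W(W,\mathcal A_{1/j}W)$ for every integer $j\ge1$. It thus suffices to prove, for fixed $n$, that
$$\limsup_{\tau\to0}\ \tau^{-1}\,\mathcal W(W,\mathcal A_\tau W)\lesssim\kappa.\tag{11}$$
Since $W$ is $C^2$ with integrable local norm,
$$\mathcal A_\tau W=W+\tau\big((v\cdot\nabla+\mu)W+b\big)+o(\tau)\quad\text{in expected }H^1\text{ norm}.\tag{12}$$

The components of $W$ are independent, so we treat one of them, suppressing factors of $2\pi$. Write $W=\Lambda^{-a}N$, where $N$ is white noise and $\Lambda$ is the Fourier multiplier $\langle\xi\rangle$. Let $\Pi_R$ be the projection onto frequencies $\langle\xi\rangle\le R$, and set
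$$A=\Pi_R\,\Lambda^a(v\cdot\nabla+\mu)\Lambda^{-a}\,\Pi_R.$$
This operator is Hilbert–Schmidt. Because $\int\langle\xi\rangle^{4-2a}d\xi<\infty$,
$$\mathbb E\big\|\Lambda^{-a}AN-(v\cdot\nabla+\mu)W\big\|_{H^1}\to0\qquad(R\to\infty).\tag{13}$$

To first order, only the symmetric operator $S=A+A^*$ changes the law of $N$. Put $q=\xi-\xi'$ and $\varrho=(\langle\xi\rangle/\langle\xi'\rangle)^a$. For $\langle\xi\rangle,\langle\xi'\rangle\le R$, its Fourier kernel is
$$S(\xi,\xi')=i\,\widehat v(q)\cdot(\varrho\,\xi'-\varrho^{-1}\xi)+\widehat\mu(q)(\varrho+\varrho^{-1}).$$
If $|q|\le\min(\langle\xi\rangle,\langle\xi'\rangle)$, then $|\varrho^{\pm1}-1|\lesssim|q|/\langle\xi\rangle$, and hence $|\varrho\xi'-\varrho^{-1}\xi|\lesssim|q|$. Otherwise $\langle\xi\rangle,\langle\xi'\rangle\le2|q|$. In both cases,
$$|S(\xi,\xi')|\lesssim\big(|\widehat v(q)|+|\widehat\mu(q)|\big)\Big(\langle q\rangle+\langle q\rangle^a\big(\langle\xi\rangle^{1-a}+\langle\xi'\rangle^{1-a}\big)\Big).$$

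Square this bound, multiply by $\min(1,n\langle\xi\rangle^{2-2a})$, and integrate over both variables. Since $2a-2=2r+D$, the function $\langle\xi\rangle^{2-2a}$ is integrable and the weight has integral $\lesssim K^D$. With $\Pi=I-\Pi_K$, inequality (10) gives
$$\|\Pi_KS\|_{\rm HS}+\sqrt n\,\|\Lambda^{1-a}\Pi S\|_{\rm HS}\lesssim\kappa,\qquad\text{uniformly in }R.\tag{14}$$

Now split $A=A_0+A_1$, where $A_1=\Pi S(I-\Pi/2)$. Then $A_0+A_0^*=\Pi_KS\Pi_K$.

The Gaussian field $N+\tau(A_0N+\Lambda^ab)$ has a mean of $L^2$ norm $\lesssim\tau\kappa$. Its covariance is $I+\tau\Pi_KS\Pi_K+\tau^2A_0A_0^*$. When a covariance is close to $I$, the Kullback–Leibler divergence from white noise is at most the squared norm of the mean plus the squared Hilbert–Schmidt distance of the covariance from $I$. By (14) and Pinsker's inequality, the total variation distance from $N$ is therefore $\lesssim\tau\kappa+O(\tau^2)$.

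The remaining part is small in norm. By (14),
$$\sqrt n\,\mathbb E\|\tau\Lambda^{-a}A_1N\|_{H^1}\lesssim\tau\sqrt n\,\|\Lambda^{1-a}A_1\|_{\rm HS}\lesssim\tau\kappa.$$
Combine these two bounds with (12) and (13), letting first $\tau\to0$ and then $R\to\infty$. This proves (11). ∎

### 7.2 Proof of Theorem 8

Let $\Omega\supset\operatorname{supp}\chi$ be open and convex, with compact closure in $\mathcal X$. Choose $B$ so that, with some probability $\pi_0>0$, the event $\mathcal B$ holds and $F$ is $B$-bi-Lipschitz on $\Omega$. Choose $\sigma\in(2,s)$ with $\sigma>sD/(2r+D)$, and $B'$ with $\mathbb P(\|F\|_{C^\sigma(\Omega)}>B')\le\pi_0/4$.

Take the coupling of Lemma 9 and put $e=F'-F\circ\Phi_1$. This difference is supported in $\operatorname{supp}\chi$. If $\kappa$ is small, Markov's inequality gives an event $\mathcal G$ of probability at least $\pi_0/4$ on which:

- $\mathcal B$ holds and $F$ is $B$-bi-Lipschitz on $\Omega$;
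- both $F$ and $F'$ have $C^\sigma(\Omega)$ norm at most $B'$;
- $\|e\|_{H^1}\le\sqrt{\kappa/n}$.

*The data are close.* On $\mathcal G$, the function $e$ is bounded in $C^\sigma$, because $\|\Phi_1-\mathrm{id}\|_{C^\sigma}\lesssim L^{\sigma-s}$. Split $e$ smoothly at frequency $K$ and apply Cauchy–Schwarz to the low frequencies. As $D\ge3$,
$$\|e\|_\infty\lesssim K^{D/2-1}\|e\|_{H^1}+K^{-\sigma}\lesssim K^{-\sigma}=o(L^{-s}).$$
Interpolation gives $\|\nabla e\|_\infty=o(1)$.

For large $n$, the map $\Xi=(F\circ\Phi_1)^{-1}\circ F'$ is therefore well defined, and it is the identity outside $\operatorname{supp}\chi$. Pointwise,
$$|\Xi-\mathrm{id}|\lesssim|e|,\qquad|\nabla\Xi-I|\lesssim|e|+|\nabla e|.$$
So $\Xi$ is a diffeomorphism of $\mathcal X$, and $F'=F\circ\Phi_1\circ\Xi$ is bijective. The Hellinger distance between the observed laws of $F$ and $F'$ is
$$\big\|\sqrt{(p\circ\Xi)\det\nabla\Xi}-\sqrt p\,\big\|_2\lesssim\|e\|_{H^1}\le\sqrt{\kappa/n}.$$
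Their $n$-fold products are within total variation $O(\sqrt\kappa)$. Fix $\kappa$ small enough that, on $\mathcal G$, the two samples can be coupled to coincide with probability at least $1/2$.

*The counterfactuals are far apart.* Let $x=(u,t)$ with $|x-x_0|\le1/(4L)$. Let $t'\in T_0$ be farther than $1/L$ from the $t$-component of $x_0$. Under $F$, the query $(F(x),t')$ has the answer $f(u,t')$.

Under $F'$, abduction gives $x'=(u',t)=\Xi^{-1}(\Phi_1^{-1}(x))$. On the ball of radius $1/(2L)$ about $x_0$, the field $v$ is $\kappa L^{-s}/p$ times the first basis vector. Hence $|u'-u|\gtrsim L^{-s}$. Since $\Phi_1$ fixes $(u',t')$, the answer under $F'$ is $f(u',t')+o(L^{-s})$. The two answers thus differ by at least $2c_1L^{-s}$, for a constant $c_1>0$.

Call a pair $(x,t')$ *missed* under a mechanism if the estimator's error on the corresponding query is at least $c_1L^{-s}$. When $\mathcal G$ holds and the samples coincide, either $(x,t')$ is missed under $F$ or $(x',t')$ is missed under $F'$. The map $x\mapsto x'$ has Jacobian determinant $1+o(1)$, and $x'$ lies in the ball $\mathcal I$ of radius $1/L$ about $x_0$. Both mechanisms, together with their samples, have the same law. Therefore
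$$\mathbb E\big[1_{\mathcal B}\,\operatorname{vol}\{(x,t')\in\mathcal I\times T_0\text{ missed under }F\}\big]\gtrsim L^{-D},$$
uniformly in $x_0$.

Sum over order $L^D$ disjoint balls in $Q$. The volume of missed pairs in $Q\times T_0$, multiplied by $1_{\mathcal B}$, then has expectation bounded below by a positive constant. This variable is also bounded above, so it exceeds a positive constant with probability bounded below. Since $L^{-s}\asymp n^{-\gamma}$, the theorem follows. ∎

## 8 Concluding Remarks

Multi-dimensional noise defeats counterfactual inference in the worst case, but not for a Matérn-typical mechanism. For $s>2$ and $d\ge2$, the optimal error exponent is $sD/(2s+D-2)^2$, with or without smooth confounding.

The prior is a substantive cross-world assumption. Composing it with a fixed parent-dependent, measure-preserving rearrangement gives another prior with the same data and different counterfactuals. Here, fine-scale isotropy in $(u,t)$ plays the role that monotonicity plays for scalar noise. Our proofs also need continuous parents and a smooth density $p$.

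Theorems 7 and 8 determine the exponent but leave factors of order $n^{o(1)}$ open, and we make no claim about computational cost. The optimal rate for $1<s\le2$, and identifiability under infinitely smooth kernels, are not settled here.

## References

- E. Anderes and S. Chatterjee (2009). Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Ann. Statist.* 37.
- R. Bauerschmidt (2013). A simple method for finite range decomposition of quadratic forms and Gaussian fields. *Probab. Theory Related Fields* 157.
- M. Besserve, N. Shajarisales, B. Schölkopf and D. Janzing (2018). Group invariance principles for causal generative models. *AISTATS*.
- P. Bickel and Y. Ritov (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.
- M. Braun, A. Daoud and J. M. Peña (2026). Symmetries of counterfactuals. arXiv:2611.22948.
- Y. Chen and D. Du (2025). Exogenous isomorphism for counterfactual identifiability. *ICML*.
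- M. Clerc and S. Mallat (2003). Estimating deformations of stationary processes. *Ann. Statist.* 31.
- S. Conti and B. Schweizer (2006). Rigidity and Gamma convergence for solid-solid phase transitions with SO(2) invariance. *Comm. Pure Appl. Math.* 59.
- G. Friesecke, R. James and S. Müller (2002). A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* 55.
- X. Guyon and O. Perrin (2000). Identification of space deformation using linear and superficial quadratic variations. *Statist. Probab. Lett.* 47.
- A. Javaloy, P. Sánchez-Martín and I. Valera (2023). Causal normalizing flows: from theory to practice. *NeurIPS*.
- B. Kivva, G. Rajendran, P. Ravikumar and B. Aragam (2022). Identifiability of deep generative models without auxiliary information. *NeurIPS*.
- C. Lu et al. (2020). Sample-efficient reinforcement learning via counterfactual-based data augmentation. arXiv:2012.09092.
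- V. Melnychuk, D. Frauen and S. Feuerriegel (2023). Partial counterfactual identification of continuous outcomes with a curvature sensitivity model. *NeurIPS*.
- A. Nasr-Esfahany, M. Alizadeh and D. Shah (2023). Counterfactual identifiability of bijective causal models. *ICML*.
- A. Nasr-Esfahany and E. Kıcıman (2023). Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031.
- N. Pawlowski, D. C. Castro and B. Glocker (2020). Deep structural causal models for tractable counterfactual inference. *NeurIPS*.
- F. De Sousa Ribeiro, A. Santhirasekaram and B. Glocker (2025). Counterfactual identifiability via dynamic optimal transport. *NeurIPS*.
- J. Weilbach, S. Gerwinn, M. Kandemir and M. Fraenzle (2023). Estimation of counterfactual interventions under uncertainties. *ACML*.
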